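\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\GG}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\VV}{\mathcal{V}}

\title{\LARGE\bf A One-Node Proof of a Voltage Uniqueness Condition\\
for DC Microgrids with ZIP Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an islanded DC microgrid, controllers fix the generator voltages and leave
the load voltages to the nonlinear power-flow equations. For ZIP loads, Nahata,
La Bella, Scattolini, and Ferrari-Trecate showed that these equations have at
most one solution above given minimum voltages, provided that the
constant-power part of each load is smaller than the power drawn by its
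impedance at minimum voltage. Their proof combines a decomposition of the
Jacobian with a univalence theorem of Gale and Nikaid\^o. We prove the full
statement from Kirchhoff's current law at a single node, where two supposed
solutions differ most. The argument is an instance of the classical discrete
maximum principle. It takes one subtraction and two sign checks, and uses no
derivatives, matrix theory, or auxiliary lemmas. Under the same load condition,
it also shows that, between solutions above the minimum voltages, the load
voltages change by no more than the largest change in a generator voltage.
A two-node example shows that the threshold on the constant-power part cannot
be raised without further information on the network.
\end{abstract}

\section{Introduction}

An islanded DC microgrid (DCmG) consists of Distributed Generation Units (DGUs)
and loads joined by power lines. In the hierarchical architecture of Nahata,
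La Bella, Scattolini, and Ferrari-Trecate \cite{Nahata}, a secondary controller
selects a solution of the power-flow equations and sends its DGU voltages to
the primary regulators. Nothing regulates the load voltages. Since
constant-power loads can give rise to several solutions, one needs to know that
the selected solution is the only admissible one with these DGU voltages.

Uniqueness for DC power flow has been studied by many methods. Contraction
arguments give a unique solution near the open-circuit voltages when the loading
is light relative to the network \cite{SimpsonPorco,Taheri}. Monotonicity
methods single out a dominant high-voltage solution \cite{Taheri,Matveev}, and
uniqueness within security limits can be certified by polynomial optimization
\cite{Chen}. The condition of \cite[Theorem 4.1]{Nahata}, first reported in
\cite{LaBella}, stands out because each load can check it without knowing the
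network. The proof in \cite{Nahata} differentiates the load equations and
splits the Jacobian by means of a lemma on Laplacian matrices. It then
establishes positive definiteness on a convex region and invokes the
Gale--Nikaid\^o theorem \cite[Theorem 6]{Gale}.

\subsection{Main Contributions}

Our purpose is to give a simpler proof of this theorem.

\begin{itemize}
\item \textit{Proof}: Suppose that two solutions differ, and look at the node
where the gap is largest. In the solution with the higher voltage there, each
line carries at least as much current out of the node, and the load draws
strictly more. The currents cannot then sum to zero in both solutions.
Theorem~\ref{thm:main} makes this precise and cites no other result.

\item \textit{By-products}: The proof needs the load condition only at the
geometric mean of the two voltages being compared. Under this weaker
hypothesis, it bounds load-voltage deviations by DGU-voltage deviations
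(Proposition~\ref{prop:dev}). A two-node network shows that the threshold in
the condition is best possible (Proposition~\ref{prop:sharp}).
\end{itemize}

The ingredients are classical, and we claim no new technique. Uniqueness in
networks of monotone conductors goes back to Duffin \cite{Duffin} and to
Birkhoff and Diaz \cite{Birkhoff}. The closest general result is Willson's
theorem \cite{Willson} on equations $F(x)+Ax=b$, where $A$ is diagonally
dominant and $F$ acts componentwise by increasing bijections of $\mathbb R$.
Comparing two solutions through secant slopes is a device used by Sandberg and
Willson \cite{Sandberg}. Selecting a component of largest modulus is the usual
proof of the discrete maximum principle, and of the nonsingularity of strictly
diagonally dominant matrices \cite{Taussky}. What we add is the observation
that, for ZIP loads, these two steps applied to one equation are the entire
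proof. Remark~\ref{rem:compare} compares it with the other routes.

Section~\ref{sec:model} sets out the model. The proof and its consequences are
in Section~\ref{sec:unique}, the example is in Section~\ref{sec:example}, and
Section~\ref{sec:conclusion} concludes.

\subsection{Preliminaries and notation}

Inequalities between vectors hold entry by entry, and
$\|x\|_\infty=\max_i|x_i|$. For a vector $V$ of nodal voltages, $V_G$ and $V_L$
are its restrictions to the DGU and load nodes. Numbered items of \cite{Nahata}
refer to the technical report.

\section{DC microgrid structure and power-flow equations}
\label{sec:model}

\textit{Network:} The finite node set $\VV$ is the disjoint union of the set
$\GG$ of DGUs and the set $\LL$ of loads. Let $g_{ij}\ge0$ be the line
conductance between nodes $i$ and $j$, with $g_{ij}=0$ if there is no line. In
steady state, node $i$ sends into the lines the current
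\begin{equation}\label{eq:line}
I_i=\sum_{j\in\VV}g_{ij}(V_i-V_j).
\end{equation}

\textit{Loads:} A ZIP load $i\in\LL$ has conductance $Y_{L,i}\ge0$, constant
current $\bar I_{L,i}\in\mathbb R$, and constant power
$\bar P_{L,i}\in\mathbb R$. Negative powers are allowed, so photovoltaic units
that track their maximum power point are included. Kirchhoff's current law reads
\begin{equation}\label{eq:load}
\sum_{j\in\VV}g_{ij}(V_i-V_j)+\bar I_{L,i}+Y_{L,i}V_i
+\frac{\bar P_{L,i}}{V_i}=0,\qquad i\in\LL.
\end{equation}

\textit{DGUs:} A DGU with filter resistance $R_{G,i}$ produces the power
\begin{equation}\label{eq:dgu}
P_{G,i}=V_iI_i+R_{G,i}I_i^2,\qquad i\in\GG.
\end{equation}

Equations \eqref{eq:load}--\eqref{eq:dgu} are the power-flow equations
(25)--(26) of \cite{Nahata}, written node by node.\footnote{Equation (26) of
\cite{Nahata} prints the impedance term twice. We follow (23b) and the proof of
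Theorem 4.1 there, where it occurs once. The equation as printed is also
covered, since \eqref{eq:cond} remains true when $Y_{L,i}$ is doubled.}
As in that work, only positive voltages are considered.

\begin{assum}\textbf{(Positive voltages).}\label{ass:pos}
Every solution is understood to have $V_i>0$ for all $i\in\VV$, and the
prescribed lower bounds satisfy $V_i^{min}\ge0$.
\end{assum}

The secondary controller of \cite{Nahata} solves the Secondary Constrained Power
Flow (\textbf{SCPF}) problem. It minimizes the distance from $P_G$ to a reference,
subject to \eqref{eq:load}--\eqref{eq:dgu} and to upper and lower bounds on
$V_G$, $V_L$, and $P_G$. Of these bounds, we use only $V_L\ge V_L^{min}$.

\section{Uniqueness of load voltages and DGU powers}
\label{sec:unique}

The following statement contains \cite[Theorem 4.1]{Nahata}, which considers
competing solutions with $V_L>V_L^{min}$. As there, the existence of the
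starred solution is a hypothesis.

\begin{theorem}\textbf{(Uniqueness above the minimum voltages).}\label{thm:main}
Let $(V_G^*,V_L^*,P_G^*)$ satisfy \eqref{eq:load}--\eqref{eq:dgu} with
$V_L^*\ge V_L^{min}$, as every solution of \textbf{SCPF} does. Suppose that
\begin{equation}\label{eq:cond}
\bar P_{L,i}<(V_i^{min})^2\,Y_{L,i},\qquad \forall i\in\LL.
\end{equation}
Then, for $V_G=V_G^*$, the pair $(V_L^*,P_G^*)$ is the only solution of
\eqref{eq:load}--\eqref{eq:dgu} with $V_L\ge V_L^{min}$.
\end{theorem}

\begin{proof}
Let $(V_L,P_G)$ be such a solution, and suppose that $d=V-V^*$ is nonzero.
Choose a node $i$ that maximizes $|d_i|$. It is a load, because $d$ vanishes at
the DGUs. Exchanging the two solutions if necessary, we may assume $d_i>0$.
Subtracting their equations \eqref{eq:load} at node $i$ gives
\begin{equation}\label{eq:key}
\sum_{j\in\VV}g_{ij}(d_i-d_j)
+\Big(Y_{L,i}-\frac{\bar P_{L,i}}{V_iV_i^*}\Big)d_i=0.
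\end{equation}
The sum is nonnegative, since $d_i\ge d_j$ for all $j$. The last term is
positive, since $Y_{L,i}V_iV_i^*\ge Y_{L,i}(V_i^{min})^2>\bar P_{L,i}$. This is
a contradiction. Hence $V=V^*$, and \eqref{eq:line} and \eqref{eq:dgu} give
$P_G=P_G^*$.
\end{proof}

\begin{remark}\textbf{(Comparison with other proofs).}\label{rem:compare}
The Jacobian, the Laplacian lemma, the convex region, and the univalence theorem
of \cite{Nahata} are all dispensed with. One could instead quote a general
network theorem such as \cite{Willson}, after modifying each ZIP characteristic
outside the voltage range of interest, but the work would then lie in the quoted
theorem.

The shortest alternative we know is the classical energy argument for monotone
networks. It writes \eqref{eq:key} at every load, multiplies by $d_i$, adds the
equations, and uses $g_{ij}=g_{ji}$ to regroup the line terms as
$\frac12\sum_{i,j}g_{ij}(d_i-d_j)^2$. Choosing the extremal node removes the
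multiplication, the summation, and the regrouping. This saving is smaller than
the one over \cite{Nahata}, but it also removes a hypothesis: our proof uses
nothing about the lines except $g_{ij}\ge0$, not even symmetry.
\end{remark}

In the proof, condition \eqref{eq:cond} served only to give the last term of
\eqref{eq:key} its sign. Likewise, the equality $V_G=V_G^*$ served only to place
the largest gap at a load. Both can therefore be relaxed.

\begin{proposition}\textbf{(Deviations are not amplified).}\label{prop:dev}
Let $V$ and $V^*$ be positive solutions of \eqref{eq:load} for the same lines
and loads, possibly with different DGU voltages. If
\begin{equation}\label{eq:product}
\bar P_{L,i}<V_iV_i^*\,Y_{L,i},\qquad\forall i\in\LL,
\end{equation}
then $\|V_L-V_L^*\|_\infty\le\|V_G-V_G^*\|_\infty$. In particular, this
inequality holds if \eqref{eq:cond} is satisfied and $V_L,V_L^*\ge V_L^{min}$.
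\end{proposition}

\begin{proof}
Otherwise $d=V-V^*$ is nonzero and $|d_i|$ attains its maximum at a load $i$.
As \eqref{eq:product} is symmetric in $V$ and $V^*$, we may assume $d_i>0$. The
sum in \eqref{eq:key} is again nonnegative, and the last term is positive by
\eqref{eq:product}. This is a contradiction.
\end{proof}

\begin{remark}\textbf{(A larger uniqueness region).}\label{rem:region}
Suppose that $0<\bar P_{L,i}<(V_i^*)^2Y_{L,i}$ at every load. The proof in
\cite{Nahata} gives uniqueness in the region
$V_i>\sqrt{\bar P_{L,i}/Y_{L,i}}$, $i\in\LL$, where all load currents increase
with voltage. Proposition~\ref{prop:dev} with $V_G=V_G^*$ gives it in the
strictly larger region $V_i>\bar P_{L,i}/(Y_{L,i}V_i^*)$, $i\in\LL$.
\end{remark}

\section{A two-node example}
\label{sec:example}

Consider one DGU at voltage $V_G$, joined to one load by a line of conductance
$g$. We drop the node index and write $v$ for the load voltage.

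\begin{proposition}\textbf{(Sharpness).}\label{prop:sharp}
Let $Y_L>0$ and $\bar I_L\ge0$, and let $v_1,v_2$ be distinct positive numbers
with $\bar P_L>v_1v_2Y_L$. Then there are $g>0$ and $V_G>0$ for which both
$v_1$ and $v_2$ solve \eqref{eq:load}.
\end{proposition}

\begin{proof}
Take
\[
g=\frac{\bar P_L}{v_1v_2}-Y_L>0,\qquad
V_G=\frac{\bar I_L+(g+Y_L)(v_1+v_2)}{g}>0.
\]
Multiplied by $v$, the left side of \eqref{eq:load} becomes
\[
(g+Y_L)v^2-(gV_G-\bar I_L)v+\bar P_L=(g+Y_L)(v-v_1)(v-v_2).\qedhere
\]
\end{proof}

If $\bar P_L>(V^{min})^2Y_L$, we can choose
$V^{min}<v_1<v_2<\sqrt{\bar P_L/Y_L}$ and obtain two solutions above $V^{min}$.
Thus the threshold in \eqref{eq:cond} cannot be raised without information on
the lines or the DGU voltages. Taking $v_2=V^*$ shows, in the same sense, that
the bound $\bar P_L/(Y_LV^*)$ of Remark~\ref{rem:region} cannot be lowered.

For instance, let $Y_L=1$\,S, $\bar I_L=0$, $\bar P_L=8$\,kW, and $V^*=100$\,V.
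The Jacobian argument excludes a second solution above
$\sqrt{8000}\approx89.4$\,V, and Remark~\ref{rem:region} excludes one above
$80$\,V. The second solution actually lies at $80/(1+g)$\,V, with $g$ in
siemens, and approaches this bound as $g\to0$.

\section{Conclusions}
\label{sec:conclusion}

We proved the uniqueness theorem of \cite{Nahata} by comparing two solutions at
the node where they differ most. The proof shows why condition \eqref{eq:cond}
involves no line data: at that node, every line term has the favorable sign and
can be discarded. Our results concern steady states only. They do not address
the feasibility of \textbf{SCPF} or the stability of the closed loop.

\end{document}
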